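# Policy-Oriented Tree Growth: A Rate-Optimal Split Criterion for Subpopulation Targeting

Claude

*Autonomous unpublished manuscript*

## Abstract

In Latent Probability Classification (LPC), a tree should target the individuals whose event probability exceeds a threshold. Wang, Jiao and Wang (2025) showed that a single CART split is suboptimal for this goal and proposed the Maximizing Distance Final Split (MDFS). We study whole trees with many features. Suppose the probability is monotone in $d\ge2$ independent features, with slopes bounded away from zero and infinity. The best tree then needs order $\varepsilon^{-(d-1)}$ leaves to mistarget a fraction $\varepsilon$ of the population. We compare criteria under greedy growth with a minimum child fraction. CART must grow order $\varepsilon^{-d}$ leaves, whatever is done to its final splits, and MDFS used at every node is inconsistent. Every strictly concave impurity needs order $\varepsilon^{-(d-1)-2/(d+2)}$ leaves unless its second derivative vanishes almost everywhere, and this exponent is sharp. Our main result is that an impurity of this exceptional kind, the Ladder Distance Split (LDS), is within a constant factor of the best tree. Grown from data, it is also minimax optimal up to a logarithm. Under a depth budget no impurity is optimal, but one MDFS split on a feature withheld from CART is.

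## 1 Introduction

A targeting tree divides a population into groups and selects those in which a binary event has probability above a threshold $c$. Wang, Jiao and Wang (2025) call this problem Latent Probability Classification (LPC). With one feature and one split, they prove that CART cuts in the wrong place. So does KD-CART, a CART fitted to a teacher model by knowledge distillation. Their remedy, MDFS, moves the child means as far as possible from $c$. Their Penalized Final Split (PFS) mixes this objective with the Gini index.

Because their theory covers one split, they change only the last level of the tree. This leaves the larger question open: which criterion should grow the *whole* tree, and how much can it gain?

**A toy example**: Let $X$ be uniform on the unit square, $\mathbb P(Y=1\mid X)=(X_1+X_2)/2$, and $c=1/2$. The triangle $X_1+X_2>1$ should be targeted. With $N=4^k$ leaves, CART builds a square grid and mistargets a fraction $1/(2\sqrt N)$. An additional MDFS split in every leaf halves this error. However, $N/2$ vertical strips, each cut once, mistarget only $1/(2N)$. For $N=1024$ the three errors are about 1.6%, 0.8% and 0.05%.

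Using MDFS at every node does not close the gap. It cuts at $X_1=1/2$ and then at $X_2=3/4$, producing the node $[0,\frac12]\times[0,\frac34]$. No split of this node has a child mean above $c$, so growth stops there. A corner of area $1/32$ is never targeted.

**Proposed method**: CART keeps splitting far from the threshold, whereas MDFS stops too early near it. We add up MDFS criteria over a ladder of thresholds that accumulates at $c$:
$$
\psi_\delta(\mu)=\sum_{k\ge1}\ \sum_{i\in\mathbb Z\text{ odd}}\frac{2^{-\delta k}}{|i|^5}\,\bigl|\mu-c-i2^{-k}\bigr|,\qquad 0<\delta\le1. \tag{1}
$$
The Ladder Distance Split (LDS) maximizes the weighted sum of $\psi_\delta$ over the two child means. The same function is used at every node and for every tree size.

**Summary of contributions:** The table gives the number of leaves that must be grown to mistarget a fraction $\varepsilon$, up to constants.

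| Criterion | Leaves |
|---|---|
| MDFS at every node | no number suffices |
| (KD-)CART, with any final splits | $\varepsilon^{-d}$ |
| PFS at every node, with any weight | at least $\varepsilon^{-d}$ |
| Any strictly concave impurity with curvature | at least $\varepsilon^{-(d-1)-2/(d+2)}$ |
| **LDS** | $\varepsilon^{-(d-1)}$ |
| Best possible tree | $\varepsilon^{-(d-1)}$ |

Section 3 sets up the problem and states the lower bounds. Section 4 shows that LDS is optimal, extends this to finite samples and distillation, and relaxes monotonicity and independence. Section 5 treats a budget on depth. All proofs are in Appendix A.

## 2 Related literature

**Policy-oriented splits**: We take the LPC risk and the MDFS and PFS criteria from Wang, Jiao and Wang (2025). Li and Wang (2026) apply MDFS to hospital closures, again at the final level only.

**Choice of impurity**: Breiman et al. (1984) observed that misclassification cost can give every split zero gain, and adopted strictly concave impurities instead. Kearns and Mansour (1999) showed that the choice of impurity affects bounds on tree size. Every impurity is a mixture of threshold criteria (Schervish, 1989). The earlier idea closest to LDS is that of Buja, Stuetzle and Shen (2005), who use Beta densities to concentrate the mixture on thresholds of interest. Theorem 3.4 shows that no fixed positive density can be rate-optimal.

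**Guarantees for greedy trees**: For monotone targets in any dimension, Blanc, Lange and Tan (2020) show that greedy trees with $s^{\tilde O(\log s/\varepsilon^2)}$ leaves come within $\varepsilon$ of the best tree of size $s$. We assume more and obtain a constant factor. Chi et al. (2022), Klusowski and Tian (2024) and Xu, Cai and Tan (2026) study the statistical behavior of trees grown with the usual impurities.

**Globally optimized trees**: The order $\varepsilon^{-(d-1)}$ is familiar from dyadic trees selected by global optimization (Scott and Nowak, 2006). Xu, Ghosh and Tan (2026) give minimax results for optimal trees. What is new here is the separation between split criteria, and a single impurity whose greedy growth attains this order.

## 3 Preliminaries: multi-split, multi-feature LPC

Let $X$ be uniform on $[0,1]^p$ and $\eta(x)=\mathbb P(Y=1\mid X=x)\in(0,1)$. The risk of a tree policy $T$ is the fraction mistargeted,
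$$R(T)=\mathbb P\bigl(T(X)\ne\mathbf 1\{\eta(X)>c\}\bigr).$$

**Assumption 3.1.** The function $\eta$ depends on an unknown set of $d\ge2$ features. It is monotone in each of them, with difference quotients of absolute value in $[\ell,L]$, where $\ell>0$. Also $\min\eta<c<\max\eta$.

We write $K=L/\ell$ and $\alpha_0=(6K)^{-5}$. Assumption 3.1 is in force everywhere except in Theorem 4.3.

A *criterion* is a convex function $\psi$, the negative of an impurity. Let $\mu_A=\mathbb E[Y\mid X\in A]$. An axis-aligned split of $A$ into $B$ and $B'$ has gain
$$\mathbb P(B)\psi(\mu_B)+\mathbb P(B')\psi(\mu_{B'})-\mathbb P(A)\psi(\mu_A).$$
CART uses $\psi(\mu)=\mu^2$, as does KD-CART with an exact teacher. MDFS uses $|\mu-c|$. PFS, with the linear penalty from the original experiments, uses $\mu^2+\lambda|\mu-c|$. The cost-weighted risk $\min\{c(1-\mu),(1-c)\mu\}$ is an affine function minus $|\mu-c|/2$, so it yields the same splits as MDFS.

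Fix $\alpha\in(0,1/4]$. As in Wager and Athey (2018), we allow only splits that give each child at least a fraction $\alpha$ of the node, and call them *admissible*. This does not constrain population CART when $\alpha\le1/(4K^2)$ (Lemma A.2). Let $\Delta(A)$ be the largest admissible gain. A tree is *greedy* if each of its splits attains $\Delta(A)>0$, with ties broken by a fixed rule. Leaves with mean above $c$ are targeted. We use two stopping rules:

- $T^\psi_N$ repeatedly splits the leaf with the largest gain, until it has $N$ leaves or no gain is positive.
- $T^\psi(\tau)$ splits recursively whenever $\Delta(A)\ge\tau$.

An *$r$-correction* of a tree prunes it arbitrarily, attaches any tree of depth at most $r$ to each remaining leaf, and assigns any labels. Every final-split method is a $1$-correction of CART.

Positive constants $a,C$ may change from line to line. They may depend on $d,\ell,L,\alpha,r$ and the criterion, and in lower bounds and Section 5 also on $\eta$ and $c$. They never depend on the tree size, the sample size or $p$.

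**Theorem 3.2.** *Every tree with at most $N$ leaves has $R(T)\ge aN^{-1/(d-1)}$.*

### 3.1 (KD-)CART, PFS and MDFS are not rate-optimal

**Theorem 3.3.** *Let $\alpha\le\alpha_0$, and let $T$ be any $r$-correction of $T_N^\psi$.*

*(i) Let $\psi(\mu)=\varphi(\mu)+\lambda|\mu-c|$, where $\varphi''$ is continuous and positive on $(0,1)$. Then $R(T)\ge aN^{-1/d}$, uniformly in $\lambda\ge0$. For $\lambda=0$, the uncorrected tree already has $R(T^\psi_N)\le CN^{-1/d}$.*

*(ii) If $\psi(\mu)=|\mu-c|$, then $R(T)\ge a$ for all $N$.*

Thus final splits improve Gini and entropy trees by at most a constant factor. This holds for *every* $\eta$ satisfying Assumption 3.1.

### 3.2 No curved impurity is rate-optimal

One might hope to do better with a smooth criterion whose curvature peaks at $c$. This improves the exponent, but not enough.

**Theorem 3.4.** *Let $\psi$ be strictly convex, and suppose $\psi''$ is not zero almost everywhere on the range of $\eta$. Then every $r$-correction $T$ of $T_N^\psi$ has*
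$$R(T)\ge aN^{-\frac{d+2}{d(d+1)}}.$$
*The exponent is sharp: for $0<\delta\le1$, the criterion $|\mu-c|^{1+\delta}$ gives $R(T_N^\psi)\le CN^{-\frac{d+2}{d(d+1+\delta)}}$.*

For $d=2$, the exponents of CART, of this barrier and of the best tree are $1/2$, $2/3$ and $1$.

The barrier has a simple explanation. A node of width $h$ gains at most order $h^{d+1}$, even on the decision boundary. Wherever $\psi$ is curved, a node gains order $h^{d+2}$. By the time the boundary is resolved, a region of positive volume has been filled with small leaves.

## 4 LDS

The function $\psi_\delta$ in (1) is strictly convex, because its kinks are dense. Its derivative is a pure jump function, so $\psi_\delta''=0$ almost everywhere and Theorem 3.4 does not apply.

### 4.1 Optimality and estimation of LDS

**Theorem 4.1.** *Let $\alpha\le\alpha_0$. There is $\delta_0=\delta_0(d,\ell,L,\alpha)>0$ such that, for $0<\delta\le\delta_0$ and every $N$,*
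$$R\bigl(T_N^{\psi_\delta}\bigr)\le CN^{-1/(d-1)}.$$
*Moreover, every $x$ with $|\eta(x)-c|>CN^{-1/(d-1)}$ is treated correctly.*

By Theorem 3.2, LDS is within a constant factor of the best tree of the same size.

The proof rests on two observations. First, a node on the decision boundary always has a kink of substantial weight near its mean, so it cannot stall. Second, a kink at $t\ne c$ attracts leaves only along the surface $\{\eta=t\}$. Resolving all these surfaces would still be too expensive. But near a single kink LDS behaves like MDFS, which stalls on a fixed share of the surface at every scale. The defect behind Theorem 3.3(ii) is therefore what makes the total cost of the other kinks small enough.

In a sample of $n$ i.i.d. observations, we replace probabilities and means by their empirical versions. We split whenever the gain is at least $\varepsilon^{d+1+\delta}$ and the node holds at least a fraction $\varepsilon^d$ of the sample. KD-LDS uses the same rule with population probabilities and the node means of a teacher $\hat\eta$.

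**Theorem 4.2.** *Take $\alpha,\delta$ as in Theorem 4.1. There is $C_0$ such that the following holds whenever*
$$C_0\left(\frac{\log(np)}n\right)^{1/(d+2)}\le\varepsilon<1.$$
*With probability at least $1-1/n$, the sample LDS tree uses only relevant features, has at most $C\varepsilon^{-(d-1)}$ leaves, and treats every $x$ with $|\eta(x)-c|>C\varepsilon$ correctly. In particular, its risk is at most $C\varepsilon$. The same conclusions hold for KD-LDS whenever $\|\hat\eta-\eta\|_\infty\le\varepsilon/C_0$ and $0<\varepsilon<1$.*

*If $\ell<L$ and $d\ell<2\min(c,1-c)$, every estimated policy has worst-case expected risk at least $an^{-1/(d+2)}$ under Assumption 3.1.*

### 4.2 Relaxing Assumption 3.1

Monotonicity and independence can be dropped at an arbitrarily small cost in the exponent. We replace them with a sup-norm version of the sufficient impurity decrease condition of Chi et al. (2022). Write $\omega(A)=\sup_A\eta-\inf_A\eta$.

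**Theorem 4.3.** *Let $X$ have a positive Lipschitz density on $[0,1]^d$, $d\ge2$. Let $\eta$ be Lipschitz, and let $\eta(X)$ have a bounded density. Suppose that, for some $\gamma>0$, every box $A$ has an admissible split whose child means differ by at least $\gamma\,\omega(A)$. Then, for every $\delta\in(0,1]$,*
$$R\bigl(T_N^{\psi_\delta}\bigr)\le CN^{-1/(d-1+\delta)},$$
*where $C$ depends on $d,\alpha,\delta$ and the constants in these conditions.*

Assumption 3.1 implies the conditions for every $\alpha\le1/4$, with $\gamma=1/(2dK)$. Independent irrelevant features have zero gain and may be ignored. So population LDS is nearly optimal without any knowledge of $d$, $\ell$ or $L$. The theorem also covers the Ball, Poly #1 and Poly #2 designs of Wang, Jiao and Wang (2025), as we verify after its proof.

### 4.3 Policy significance of LDS

**Remark 4.4.** At equal size $N$, the ratio of the LDS risk to the CART risk is $O(N^{-1/(d(d-1))})$. LDS therefore corrects all but a vanishing fraction of CART's mistakes, and its new mistakes are a vanishing fraction of those it corrects. This is an asymptotic, whole-tree counterpart of strict dominance.

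**Remark 4.5.** Anyone mistargeted by LDS has a probability within $O(N^{-1/(d-1)})$ of $c$. If each mistake costs $|\eta-c|$, the total cost is $O(N^{-2/(d-1)})$.

## 5 Depth budgets and the reserved final split

A policymaker may limit the number of questions asked of each person rather than the number of groups. By Theorem 3.2, every tree of depth $D$ has risk at least $a2^{-D/(d-1)}$.

Under this budget we propose a *reserved final split*. Set aside the feature that CART would select at the root. Grow CART on the other features to depth $D-1$. Then split each leaf on the reserved feature by unconstrained MDFS.

**Theorem 5.1.** *(i) There is $\kappa>0$ such that every $r$-correction of a greedy tree of depth at most $D$ has risk at least $a2^{-(1-\kappa)D/(d-1)}$. The constants $a,\kappa$ do not depend on the criterion.*

*(ii) Suppose also that $\eta$ is $C^2$. CART of depth $D$ has risk of order $2^{-D/d}$, and no $r$-correction improves this order. The reserved final split has risk at most $C2^{-D/(d-1)}$.*

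With two features, this halves the required depth asymptotically. The first $D-1$ levels do not depend on $c$, so changing the threshold changes only the final splits.

## 6 Further literature and conclusion

**Pruning**: Breiman et al. (1984) grow a tree with one criterion and prune it with another. Theorems 3.3 and 3.4 bound the number of leaves *grown*. If CART is first grown to order $\varepsilon^{-d}$ leaves, collapsing its constant-label subtrees leaves only $O(\varepsilon^{-(d-1)})$, by Lemma A.2(iii). LDS reaches that size without building the larger tree. Under a depth budget, Theorem 5.1 shows that pruning does not help.

**Conclusion**: Correcting CART's final splits gains a constant factor, whereas using the threshold throughout growth changes the rate. A strictly concave impurity can reach the optimal rate only if its second derivative vanishes almost everywhere, and LDS does reach it. Our results require a minimum child fraction, the finite-sample tuning uses $d$, and the constants deteriorate with $d$ and $K$. We report no experiments and make no claim about very small trees.

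## A Mathematical appendix

### A.1 Geometry of greedy trees

Relabel and reflect the features so that $\eta$ increases in features $1,\dots,d$. A node restricting only these features is a box $A\subset[0,1]^d$. It has volume $|A|$, sides $h_j$ and *size* $h=h(A)=\max_jh_j$.

For a cut at $x_j=s$, let $q$ be the volume fraction of the lower child and let $\mu_-,\mu_+$ be the child means. Let $m(u)$ be the mean of $\eta$ on the slice $x_j=u$ of $A$. The slope of $m$ lies in $[\ell,L]$, and
$$
\tfrac12\ell h_j\le\mu_+-\mu_-\le\tfrac12Lh_j,\qquad \omega(A)\le dLh,\qquad \mathbb P(|\eta(X)-t|\le b)\le2b/\ell. \tag{2}
$$

To cover samples and teachers at once, let the tree be grown from a measure $\hat P$ and the corresponding response means $\hat\mu$. We assume the following at every node $A$ considered for splitting.

**(E)** For $B=A$, and for every box $B$ obtained from $A$ by one cut with $|B|\ge\alpha|A|/2$,
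$$\bigl|\hat P(B)/|B|-1\bigr|\le\xi,\qquad|\hat\mu_B-\mu_B|\le\xi h(A).$$

Here $\xi\le1/4$ is a sufficiently small constant depending on $d,\ell,L,\alpha$. In the population, (E) is trivial. Under (E), an admissible child has volume fraction at least $\alpha/2$, and a child with volume fraction at least $2\alpha$ has enough mass to be admissible. In particular, midpoint cuts are admissible.

Let $\nu$ be the second derivative of $\psi$, viewed as a measure. The gain of a split is $\int\Delta_t\,\nu(dt)$, where $\Delta_t$ is its gain under $(\mu-t)_+$. For children with $\hat\mu_B\le\hat\mu_{B'}$,
$$
\Delta_t=\Bigl[\min\bigl\{\hat P(B)(t-\hat\mu_B),\ \hat P(B')(\hat\mu_{B'}-t)\bigr\}\Bigr]_+. \tag{3}
$$
In the population we may restrict $\nu$ to the range of $\eta$, where it is finite.

The growth of $T_N^\psi$ executes all splits of $T^\psi(\tau)$ before any split of gain below $\tau$. Hence $T_N^\psi$ refines $T^\psi(\tau)$ whenever the latter has at most $N$ leaves. If $\tau$ is the smallest gain executed in $T_N^\psi$, then
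$$T^\psi(2\tau)\subset T_N^\psi\subset T^\psi(\tau). \tag{4}$$

**Lemma A.1.** *Suppose a split has positive gain and both its child means are at distance less than $b$ from $\hat\mu_A$. Then any split with both child means at distance at least $b$ has strictly larger gain.*

*Proof.* Take $t$ at which the first split has $\Delta_t>0$, so that $|t-\hat\mu_A|<b$. The chord of $(\cdot-t)_+$ joining the second split's means lies strictly above the function between them. Both splits have average $\hat\mu_A$, so the second has the larger $\Delta_t$. Integrate against $\nu$. ∎

**Lemma A.2.** *The following hold in every greedy tree, with constants independent of $\psi$.*

*(i) Only relevant sides with $h_j\ge h/(4K)$ are cut. Every node is* fat, *meaning that all its sides are at least $\alpha h/(8K)$.*

*(ii) Every node considered for splitting satisfies*
$$ah^{d+1}\nu\{t:|t-\mu_A|\le\ell h/8\}\ \le\ \Delta(A)\ \le\ Ch^{d+1}\nu\{t:|t-\mu_A|\le Lh\}.$$

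*(iii) At most $C(1+b/h)h^{-(d-1)}$ nodes have size in $[h,2h]$ and mean within $b$ of a given $t$.*

*In addition, unconstrained population CART always has $\min(q,1-q)\ge1/(4K^2)$.*

*Proof.* Take $\xi\le\ell/40$. By (2), the midpoint cut of the longest side moves both estimated means at least $\ell h/5$ from $\hat\mu_A$. A cut on an irrelevant feature, or on a side shorter than $h/(4K)$, moves them by at most $\ell h/8+2\xi h<\ell h/5$. Lemma A.1 excludes such cuts. A cut side keeps at least a fraction $\alpha/2$ of its length, so fatness follows by induction.

For (ii), formula (3) shows that $\Delta_t\le Ch|A|$ for every admissible split, and that $\Delta_t=0$ when $|t-\mu_A|>Lh$. The midpoint cut of the longest side has $\Delta_t\ge ah|A|$ when $|t-\mu_A|\le\ell h/8$. By (i), $|A|$ is comparable to $h^d$.

For (iii), volumes shrink by a factor of at most $1-\alpha/2$ per generation. Each point therefore lies in at most $C$ nodes of size in $[h,2h]$. The nodes being counted have volume at least $ah^d$ and lie in $\{|\eta-t|\le b+2dLh\}$. Apply (2).

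Finally, the CART gain is $|A|q(1-q)(\mu_+-\mu_-)^2\le|A|q(1-q)L^2h^2/4$. The midpoint cut of the longest side gains at least $|A|\ell^2h^2/16$. ∎

Let $\sigma_t$ be $(d-1)$-dimensional surface measure on $\{\eta=t\}$. The *top* and *bottom* corners of a box are those with all coordinates largest and smallest.

**Lemma A.3.** *(i) Every box has $\sigma_t(A)\le C|A|/h(A)$. In particular, faces of boxes are $\sigma_t$-null.*

*(ii) If $A$ is fat, with $\eta\ge t+ah$ at its top corner and $\eta\le t-ah$ at its bottom corner, then $\sigma_t(A)\ge a'h^{d-1}$.*

*(iii) Every box has $\sigma_c(A)\le C\min\bigl(|A\cap\{\eta>c\}|,\,|A\cap\{\eta<c\}|\bigr)^{(d-1)/d}$.*

*Proof.* The level set is a Lipschitz graph in every coordinate direction, with constant at most $K\sqrt d$. Projecting along the longest side gives (i).

In (ii), the diagonal of $A$ meets the level set at a point whose distance from every face is at least a constant times $h$. All lines in direction $d$ that pass within a smaller constant times $h$ of this point cross the level set inside $A$. Projecting along them gives the bound.

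For (iii), let $\eta=c+b$ at the top corner. We may assume $b>0$. Put $y_j=\min(h_j,b/\ell)$. The level set within $A$ lies in the corner box with sides $y_j$. By (i), its area is at most $C(\prod_jy_j)^{(d-1)/d}$. Up to a null set, the corner box with sides $y_j/(dK)$ lies in $\{\eta>c\}$. The bottom corner is treated symmetrically. ∎

**Lemma A.4.** *(i) If a policy is constant on each of $M$ disjoint boxes of total $\sigma_c$-measure $S$, its risk is at least $aS^{d/(d-1)}M^{-1/(d-1)}$.*

*(ii) If the leaves of size at least $H$ in a greedy tree carry a fixed share of $\sigma_c$, every $r$-correction has risk at least $aH$.*

*Proof.* Sum Lemma A.3(iii) over the boxes. Hölder's inequality gives $S\le CM^{1/d}R^{(d-1)/d}$, which is (i).

Pruning preserves the hypothesis of (ii). A fat leaf of size at least $H$ that meets $\{\eta=c\}$ contains a cube of side $aH$ touching that surface. These cubes are disjoint and lie in $\{|\eta-c|\le CH\}$, so there are at most $CH^{-(d-1)}$ of them. A correction multiplies the number of boxes by at most $2^r$. Apply (i) for each fixed value of the irrelevant features, and integrate. ∎

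### A.2 Stalling at a single threshold

Fix $\alpha\le\alpha_0$ and a sufficiently small $\zeta>0$. Call an executed split, and its node, *$t$-split* if:

(a) $\mu_-\le t+\zeta h$ and $\mu_+\ge t-\zeta h$;

(b) $m(s)\le t+\zeta h$ when $q\ge3\alpha$, and $m(s)\ge t-\zeta h$ when $1-q\ge3\alpha$.

We choose $\zeta$ first, then $\xi$.

**Lemma A.5.** *Suppose an executed split has $\Delta_t>0$ and maximizes $\Delta_t$ over admissible splits to within $\xi h|A|$. Then it is a $t$-split.*

*Proof.* By (2) and Lemma A.2(i), the upper child has the larger estimated mean. By (3), $t$ lies between the estimated means, which gives (a).

Put $V(u)=\int_{A\cap\{x_j>u\}}(\eta-t)$, and let $\hat V(u)$ be its estimated version. For admissible $u$, they differ by at most $C\xi h|A|$. The cut at $u$ has
$$\Delta_t\ge\hat V(u)-\hat P(A)(\hat\mu_A-t)_+,$$
with equality at $u=s$. Thus $V(u)-V(s)\le C\xi h|A|$ for every admissible $u$.

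If $q\ge3\alpha$ and $\sqrt\xi\le\alpha$, then $u=s-\sqrt\xi\,h_j$ is admissible, and
$$V(u)-V(s)\ge\sqrt\xi\,|A|\bigl(m(s)-t-L\sqrt\xi\,h\bigr).$$
Hence $m(s)-t\le C\sqrt\xi\,h\le\zeta h$. Moving the cut upward proves the other half of (b). ∎

For a node $A$, let $\mathcal S_g$ consist of the descendants $g$ generations below $A$ that are $t$-split, as are all their ancestors back to $A$.

**Lemma A.6.** *There are $a,C$ and $\theta\in(0,1/4]$, independent of the criterion, such that*
$$\text{(i)}\ \ \sigma_t\Bigl(\bigcup\mathcal S_{d+1}\Bigr)\le(1-a)\sigma_t(A),\qquad
\text{(ii)}\ \ \sum_{g\ge0}\sum_{B\in\mathcal S_g}h(B)^{d-1-\theta}\le Ch(A)^{d-1-\theta}.$$

*Proof.* We may assume that $A$ is $t$-split and, by symmetry, that $\mu_A\le t$. Write $h=h(A)$. Starting from $A$, pass to the lower child for as long as the current node is $t$-split. All nodes on this chain have mean at most $t$.

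**Step 1: every cut on the chain has $q\ge1/(4K)$.** Suppose a node $A'$ on the chain, of size $h'$, has $q<1/(4K)$. Then (b) gives $m(s)\ge\mu_{A'}-\zeta h'$. However, the slope bounds give
$$\mu_{A'}-m(s)\ge\tfrac12h_j\bigl(\ell(1-q)^2-Lq^2\bigr)\ge\ell h_j/4\ge\ell h'/(16K).$$
This is a contradiction for small $\zeta$. In particular $q\ge3\alpha$, so every cut on the chain has $m(s)\le t+\zeta h$.

**Step 2: no feature is cut twice.** After feature $j$ is cut, the upper $j$-face has mean at most $t+\zeta h$. Passing to lower children in other features only lowers this mean. Consider the first repeated cut, say on $j$. By Step 1 and Lemma A.2(i), the side being cut is at least $h/(4K)^2$. The upper child then has mean at most
$$t+\zeta h-\ell\alpha h/(64K^2)<t-\zeta h,$$
contradicting (a).

The chain therefore ends within $d$ generations at a node $A^*$ that is not $t$-split. Each side of $A^*$ is at least $1/(4K)$ times the corresponding side of $A$.

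**Step 3: some stalled node contains a large piece of the level set.** At the bottom corner of $A^*$ we have $\eta\le t-\ell h/2$. If the last cut was at $x_j=s$, then at the top corner
$$\eta\ge m(s)+\frac{\ell}{8K}\max_{i\ne j}h_i(A). \tag{5}$$
There are three cases.

1. The last cut has $1-q\ge3\alpha$. Then $m(s)\ge t-\zeta h$, and fatness makes (5) at least $t+ah$.
2. It has $1-q<3\alpha$, and some side $i\ne j$ of $A$ is at least $24K^2\alpha h$. By (a), $m(s)\ge t-2L\alpha h$. So (5) is at least $t+L\alpha h$.
3. It has $1-q<3\alpha$, and all sides $i\ne j$ of $A$ are shorter than $24K^2\alpha h$.

In Cases 1 and 2, Lemma A.3(ii) gives $\sigma_t(A^*)\ge ah^{d-1}$.

In Case 3, the other sides are shorter than $h/(4K)^2$ and cannot be cut on the chain. Thus $A^*$ is a child of $A$. Its sibling $B$ has all sides in $[\alpha h/(8K),\,24K^2\alpha h]$, so their ratios are at most $192K^3$. If $B$ is not $t$-split, then $\mathcal S_1$ is empty and (i) holds. Otherwise, apply Steps 1–3 to $B$. Case 3 cannot recur, because $24K^2\alpha<1/(192K^3)$.

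So, unless $\mathcal S_1$ is empty, some node within $d+1$ generations of $A$ is not $t$-split and has $\sigma_t$-measure at least $ah^{d-1}$. Since $\sigma_t(A)\le Ch^{d-1}$, this proves (i).

**Step 4: iteration.** This is the usual passage from porosity to a smaller dimension (see Mattila, 1995). By (a), fatness and Lemma A.3(ii), every $t$-split node $B$ has $\sigma_t(B)\ge ah(B)^{d-1}$. Iterating (i) gives
$$\sum_{B\in\mathcal S_g}h(B)^{d-1}\le C(1-a)^{\lfloor g/(d+1)\rfloor}h^{d-1}.$$
Also $h(B)\ge(\alpha/2)^gh$. Choose $\theta$ with $(1-a)^{1/(d+1)}(2/\alpha)^\theta<1$ and sum over $g$. ∎

### A.3 Lower bounds

**Proof for Theorem 3.2.** Since $c$ is interior to the range of $\eta$, the measure $\sigma_c$ is nonzero. For each value of the irrelevant features, apply Lemma A.4(i) to all the leaves. Then integrate. ∎

**Proof for Theorem 3.3.** (i) We may assume $N\ge2$. Take $\tau$ as in (4) and put $H=\min(1,\tau^{1/(d+2)})$. Lemma A.2(ii) gives $\Delta(A)\ge ah^{d+2}$. All leaves of $T^\psi(2\tau)$ therefore have size at most $CH$, and $N\ge aH^{-d}$.

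Consider a node of size $h\le a_0H$ that is split in $T^\psi(\tau)$, where $a_0$ is small. The contribution of $\varphi$ to any gain is at most $Ch^{d+2}<\tau/2$. The executed split thus has $2\lambda\Delta_c\ge\tau/2$. It follows that $\Delta_c>0$ and $\lambda\ge a\tau/(h|A|)$. This split maximizes $\Delta_c$ to within
$$Ch^{d+2}/\lambda\le Ca_0^{d+2}h|A|.$$
By Lemma A.5, it is a $c$-split.

Apply Lemma A.6(i) to the first node of size at most $a_0H$ on each branch that reaches this size. A fixed share of its $\sigma_c$-measure lies in leaves at most $d+1$ generations below it. Hence leaves of size at least $aH$ carry a fixed share of $\sigma_c$. By (4), $T$ is an $r$-correction of $T^\psi(\tau)$. Lemma A.4(ii) gives $R(T)\ge aH\ge aN^{-1/d}$.

If $\lambda=0$, we also have $\Delta(A)\le Ch^{d+2}$. All leaves then have size comparable to $H$, so $H\le CN^{-1/d}$. Errors occur only in leaves meeting $\{\eta=c\}$, whose total volume is at most $CH$.

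(ii) Every executed split is a $c$-split. Apply Lemma A.6(i) at the root, followed by Lemma A.4(ii). ∎

**Proof for Theorem 3.4.** Assume $N\ge2$ and take $\tau$ as in (4). Since $\nu$ is finite, $\Delta(A)\le Ch^{d+1}$. Every leaf thus has size at least $a\tau^{1/(d+1)}$, and Lemma A.4(ii) gives $R(T)\ge a\tau^{1/(d+1)}$. It remains to show $N\ge a\tau^{-d/(d+2)}$. This is trivial unless $\tau$ is small.

The absolutely continuous part of $\nu$ is nonzero. By Lebesgue's differentiation theorem, there are $a,h_0>0$ and a set $E$ of positive measure in the range of $\eta$ with the following property. If $h\le h_0$, every interval of length $\ell h/4$ centered within $dLh$ of a point of $E$ has $\nu$-measure at least $ah$. The set $\{\eta\in E\}$ has positive volume, because $\eta$ is bi-Lipschitz along lines in direction $1$.

By strict convexity and compactness, gains are bounded below on nodes of size at least $h_0$. So for small $\tau$, all leaves of $T^\psi(2\tau)$ have size below $h_0$. Those meeting $\{\eta\in E\}$ satisfy $ah^{d+2}\le\Delta(A)<2\tau$. At least $a\tau^{-d/(d+2)}$ of them are needed to cover this set.

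For $\psi=|\mu-c|^{1+\delta}$, Lemma A.2(ii) shows that $\Delta(A)$ is comparable to $h^{d+2}(h+|\mu_A-c|)^{\delta-1}$. Leaves of $T^\psi(\tau)$ meeting $\{\eta=c\}$ have size at most $C\tau^{1/(d+1+\delta)}$. This also bounds the risk of any refinement, up to a constant. The parent of the leaf $A(x)$ containing $x$ satisfies $h^{d+2}\ge a\tau|\eta(x)-c|^{1-\delta}$. By (2), for small $\tau$ the number of leaves is
$$\int\frac{dx}{|A(x)|}\le C\tau^{-\frac d{d+2}}\int|\eta-c|^{-\frac{(1-\delta)d}{d+2}}\le C\tau^{-\frac d{d+2}}.$$
Choose $\tau$ so that the last expression equals $N$. ∎

### A.4 Upper bounds for LDS

**Proof for Theorem 4.1.** Let $\tau=\varepsilon^{d+1+\delta}$ with $\varepsilon<1$. We show that $T^{\psi_\delta}(\tau)$ has at most $C\varepsilon^{-(d-1)}$ leaves, and that its leaves meeting $\{\eta=c\}$ have size at most $C\varepsilon$. Every refinement then errs only where $|\eta-c|\le C\varepsilon$. Taking $\varepsilon$ of order $N^{-1/(d-1)}$ proves the theorem.

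Each kink $t=c+i2^{-k}$ determines the pair $(k,i)$. Write $w_t=2^{-\delta k}|i|^{-5}$, so that $\nu(\{t\})=2w_t$.

**Step 1: boundary leaves are small.** Suppose $|\mu_A-c|\le Ch$. Choose $k$ with $\ell h/16<2^{-k}\le\ell h/8$. Some kink of level $k$ lies within $2^{-k}$ of $\mu_A$, and it has $|i|\le C$. Lemma A.2(ii) gives $\Delta(A)\ge ah^{d+1+\delta}$. If $\Delta(A)<\tau$, then $h\le C\varepsilon$.

**Step 2: classifying internal nodes.** An internal node of size $h$ has $\nu(J)\ge a\tau h^{-d-1}$, where $J=[\mu_A-Lh,\mu_A+Lh]$. Call a kink *coarse* if $2^{-k}\ge h$, and *fine* otherwise. Coarse kinks are at least $h$ apart, so $J$ contains at most $2L+1$ of them. Hence either the fine kinks in $J$ have total weight at least $a\tau h^{-d-1}$, or a single coarse kink in $J$ does. In the second case we *charge* the node to that kink.

**Step 3: fine kinks.** Put $b=|\mu_A-c|$. The total weight of all fine kinks is at most $Ch^\delta$. If $b\ge2Lh$, then at each fine level $k$ there are at most $Ch2^k$ kinks in $J$, each with $|i|\ge b2^{k-1}$. Summing over $k$ shows that, for every $b$, the fine weight in $J$ is at most $Ch^\delta(1+b/h)^{-5}$.

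A node of the first kind therefore satisfies
$$1+b/h\le C(h/\varepsilon)^{(d+1+\delta)/5}.$$
In particular $h\ge a\varepsilon$. By Lemma A.2(iii), the number of these nodes is at most
$$C\sum_{\text{dyadic }h\ge a\varepsilon}h^{-(d-1)}(h/\varepsilon)^{(d+1+\delta)/5}\le C\varepsilon^{-(d-1)},$$
because $(d+2)/5<d-1$.

**Step 4: near a coarse kink, LDS makes $t$-splits.** Fix a kink $t$ that receives a charge. Define
$$h_t=(\tau/w_t)^{1/(d+1)},\qquad z_t=2^kh_t.$$
A charged node has $ah_t\le h\le2^{-k}$, so $z_t\le C$. For a small constant $a_0$, put $\beta=5/(d+6)$ and $H_t=a_0h_tz_t^{-\beta}$. Then
$$2^kH_t\le Ca_0,\qquad(2^kH_t)^5(H_t/h_t)^{d+1}=a_0^{d+6}. \tag{6}$$

We claim that every internal node with size $h\le H_t$ and $|\mu_A-t|\le(d+1)Lh$ is $t$-split. Only kinks within $\rho=(d+2)Lh$ of $t$ contribute to its gains, and $\rho\le2^{-k-1}$ by (6). Any such kink $(k',i')$ other than $t$ satisfies
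$$k'>k,\qquad2^{-k'}\le\rho,\qquad|i'|\ge|i|2^{k'-k-1}.$$
There are at most $C\rho2^{k'}$ of them at level $k'$. Their total weight is thus at most $Cw_t(2^kh)^5$, and they contribute at most $Cw_t(2^kh)^5h|A|$ to any gain.

By (6), this contribution is below both $\tau$ and $\xi w_th|A|$ when $a_0$ is small. The executed split therefore has $\Delta_t>0$ and maximizes $\Delta_t$ to within $\xi h|A|$. Lemma A.5 proves the claim.

**Step 5: counting the nodes charged to $t$.** By Lemma A.2(iii), the charged nodes larger than $H_t$ number at most
$$C\max(H_t,h_t)^{-(d-1)}\le CH_t^{-\theta}h_t^{-(d-1-\theta)}.$$
For any other charged node, take the first node of size at most $H_t$ on its branch. This starting node has size at least $\alpha H_t/2$. By (2), every node from it down to the charged node satisfies the claim in Step 4.

There are at most $CH_t^{-(d-1)}$ starting nodes. By Lemma A.6(ii), each has at most $C(H_t/h_t)^{d-1-\theta}$ such descendants of size at least $ah_t$. With $\theta'=\beta\theta\le1/4$, the total number charged to $t$ is at most
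$$CH_t^{-\theta}h_t^{-(d-1-\theta)}\le Ch_t^{-(d-1)}z_t^{\theta'}. \tag{7}$$

**Step 6: summing over kinks.** Put $v=2^k\varepsilon$. Then
$$h_t/\varepsilon=v^{\delta/(d+1)}|i|^{5/(d+1)},\qquad z_t=v\,h_t/\varepsilon.$$
Since $z_t\le C$, we have $v\le C$. Also $(d-1-\theta')/(d+1)\in[1/4,1]$. Therefore (7) is at most
$$C\varepsilon^{-(d-1)}v^{\theta'-\delta}|i|^{-5/4}.$$
The exponent $\theta'$ does not depend on $\delta$, so we may take $\delta_0=\theta'/2$. The sums over $i$, and over $k$ with $2^k\varepsilon\le C$, are then bounded. Together with Step 3, this gives at most $C\varepsilon^{-(d-1)}$ internal nodes. ∎

**Proof for Theorem 4.2.** Consider the events $\{X\in B\}$ and $\{X\in B,Y=1\}$, where the box $B$ restricts at most one irrelevant feature. Their shatter coefficient at $2n$ points is at most $2p(2n+1)^{2d+2}$. Put $\Lambda=\log(np)/n$. The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) imply that, with probability at least $1-1/n$, all such events $S$ satisfy
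$$|\hat P(S)-\mathbb P(S)|\le C\sqrt{\mathbb P(S)\Lambda}+C\Lambda.$$

We verify (E) by induction from the root. A node considered for splitting has $\hat P(A)\ge\varepsilon^d$. Hence $|A|\ge\varepsilon^d/2$ and $h(A)\ge\varepsilon/2$. Both errors in (E) are at most $C\sqrt{\Lambda/\varepsilon^d}$, which is at most $\xi\varepsilon/2$ for large $C_0$. So (E) holds, and by Lemma A.2(i) the children again restrict only relevant features. For KD-LDS, (E) follows directly from the teacher's error bound.

Steps 2–6 above used only (E), so they bound the number of leaves. A leaf containing a mistargeted point has $|\mu_A-c|\le Ch$, by (2) and (E). Either its gain is below $\tau$, so that Step 1 applies, or its estimated mass is below $\varepsilon^d$. In both cases $h\le C\varepsilon$, and $|\eta-c|\le C\varepsilon$ throughout the leaf.

The lower bound is a standard hypercube argument. Start from $\eta_0=c+\ell'\sum_{j\le d}(x_j-\frac12)$, with $\ell'$ slightly above $\ell$. Choose at least $ah^{-(d-1)}$ disjoint cubes of side $h$ centered on $\{\eta_0=c\}$. On each, add a smooth bump of height $\pm a_0h$. For small $a_0$, Assumption 3.1 holds for all signs. Changing one sign changes the target set by volume at least $ah^d$ inside that cube. The corresponding Kullback–Leibler divergence is at most $Cnh^{d+2}$. With $h=n^{-1/(d+2)}$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator gets a fixed fraction of the signs wrong in expectation. Its worst-case expected risk is thus at least $ah$. ∎

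**Proof for Theorem 4.3.** Let $\tau=\varepsilon^{d+1+\delta}$ with $\varepsilon<1$, and write $\omega=\omega(A)$. The split in the hypothesis moves both child means at least $\alpha\gamma\omega$ from $\mu_A$. By Lemma A.1, the executed split moves at least one mean this far.

The conditional slice means are uniformly Lipschitz, because $\eta$ and the density are Lipschitz and the density is bounded below. The side being cut therefore has length at least $a\omega$. By admissibility, so do both its parts. Oscillations decrease down the tree, so every node has all sides at least $a\omega$ and $\mathbb P(A)\ge a\omega^d$.

If a node meets $\{\eta=c\}$, then a kink of weight at least $a\omega^\delta$ lies within $\alpha\gamma\omega/2$ of its mean. By (3), $\Delta(A)\ge a\omega^{d+1+\delta}$. Such leaves have $\omega\le C\varepsilon$, so every refinement has risk at most $C\varepsilon$.

An internal node satisfies $\tau\le2\mathbb P(A)\,\omega\sum_{t\in\eta(A)}w_t$. Since $\sum_tw_t^{1/4}<\infty$, some kink $t\in\eta(A)$ has
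$$\mathbb P(A)\,\omega\ge\tau_t:=a\tau w_t^{-3/4}.$$
Fix $t$ and consider those nodes with $\omega\in(b,2b]$. They lie in $\{|\eta-t|\le2b\}$, which has probability at most $Cb$. Each has probability at least $a\max(b^d,\tau_t/b)$.

A node $A$ contains at most $\mathbb P(A)/(\alpha p_0)$ internal nodes of probability at least $p_0$. Indeed, the terminal children of these nodes outnumber them, are disjoint, and each have probability at least $\alpha p_0$. Applying this to the maximal nodes of our family bounds its size by $C\min(b^{1-d},b^2/\tau_t)$. Summing over dyadic $b$, and then over $t$, gives
$$C\sum_t\tau_t^{-\frac{d-1}{d+1}}\le C\tau^{-\frac{d-1}{d+1}}\sum_tw_t^{1/4}\le C\varepsilon^{-(d-1+\delta)}.$$
Take $\varepsilon$ of order $N^{-1/(d-1+\delta)}$. ∎

**The three simulation designs.** In each design the features are uniform and $\eta$ is a sigmoid of a sum of univariate polynomials. On any box, take the polynomial with the largest oscillation. The slice mean in that direction is a uniformly bi-Lipschitz increasing function of it. After centering and rescaling the side and the oscillation, these slice means form a relatively compact family. No limit of the family is constant on $[1/4,3/4]$. If all admissible splits had equal child means, the slice mean would be constant there. Compactness therefore gives a uniform $\gamma$. The density of $\eta(X)$ is bounded because each Poly design has a component with derivative bounded below, and $X_1^2+X_2^2$ has a bounded density in the Ball design.

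### A.5 Depth budgets

**Proof for Theorem 5.1.** (i) At the top or the bottom corner of any node, $|\eta-c|\ge\ell h/2$. Follow the branch containing that corner. Volumes decrease geometrically and nodes are fat. So, for a constant $M$, after $M$ generations the branch has either ended or reached a node missing $\{\eta=c\}$.

In both cases, the subtree truncated after $M$ generations has at most $2^M-1$ terminal nodes meeting this surface. By induction, the tree and all its prunings have at most $(2^M-1)^{\lceil D/M\rceil}$ such leaves. Multiply by $2^r$ and apply Lemma A.4(i).

(ii) If $\eta$ is $C^2$ and $x_A$ is the center of $A$, then uniformly over cuts on a relevant feature $j$,
$$\mu_+-\mu_-=\tfrac12h_j\bigl(\partial_j\eta(x_A)+O(h)\bigr).$$
Comparing the CART gain with that of the midpoint cut gives $|q-\frac12|\le C\sqrt h$. Along each branch, sizes decrease geometrically and $q$ stays away from $0$ and $1$. Every depth-$D$ node therefore has volume comparable to $2^{-D}$, and size comparable to $2^{-D/d}$. The claims about CART follow from (2) and Lemma A.4(ii).

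The reserved feature is relevant, by Lemma A.2(i). Averaging over it gives a $C^2$ function of $d-1$ features with the same slope bounds. The preceding size estimate also holds for a single feature, so the upper tree has leaves of size $h\le C2^{-D/(d-1)}$ in these $d-1$ features. In each leaf, MDFS targets exactly the slices of the reserved feature whose mean exceeds $c$. On every slice, $\eta$ differs from its mean by at most $dLh$. Errors thus occur only where $|\eta-c|\le dLh$, and (2) completes the proof. ∎
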